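# Biases Of Maximum Likelihood Estimators In Log-Concave Exponential Families When The Dimension Exceeds The Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large the bias and mean squared error of the maximum likelihood estimator of the natural parameter can be, given $n$ i.i.d. observations from a natural exponential family with log-concave densities on $\mathbb R^p$. For $n\ge C\log^4(ep)$, their worst-case values in the Fisher norm are of exact orders $p^{1/2}n^{-1}+pn^{-2}$ and $pn^{-1}+p^2n^{-4}$. We also prove three sharp thresholds, each uniform over this class. The first-order bias formula has a negligible remainder if and only if $p=o(n^2)$. The estimator attains the Cramér–Rao risk asymptotically if and only if $p=o(n^3)$, beyond which its squared bias can dominate its variance. After first-order bias correction, Wald inference is valid for every contrast if and only if $p=o(n^{3/2})$.

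**AMS 2000 subject classifications:** Primary 62F10; 62F12.

**Keywords and phrases:** Bias reduction; Exponential families; Growing dimension; Log-concavity; Stochastic localization.

## 1. Introduction

Let $z_1,\dots,z_n$ be independent random vectors in $\mathbb R^p$ with common law $P_{\beta_0}$, where

$$P_\beta(dx)=\exp\{\beta^\top x-\Lambda(\beta)\}f(x)\,dx,\qquad \beta\in\mathbb B=\{\Lambda<\infty\},\tag{1.1}$$

and $f$ is a known log-concave density. The maximum likelihood estimator (MLE) $\hat\beta$ is the Z-estimator that solves

$$\Psi_n(\beta)=\sum_{i=1}^n\{z_i-\nabla\Lambda(\beta)\}=0.\tag{1.2}$$

The article of Peng [21] on general estimating equations raises three questions about such estimators. Do the bias and the mean squared error (MSE) exist? How fast may $p$ grow before the first-order bias formula of Cox and Snell (1968)[9] fails? When does the squared bias overtake the variance? Under conditions on the inverse Jacobian and on the event that it is singular, that article obtains the remainder $O(p^{7/2}n^{-2}+p^{5/2}n^{-3/2})$ for $p=o(n^{4/7})$. It treats the MSE heuristically, finding the variance dominant for $p=o(n^{1/2})$.

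The square root of $n$ is a familiar barrier. Portnoy (1988)[22] proved asymptotic normality of contrasts of the MLE in exponential families for $p=o(n^{1/2})$, which cannot be improved in general. Belloni and Chernozhukov (2014)[3] used log-concavity to verify moment conditions in the related Bayesian theory. Lin, *et al.* (2024)[18] showed that the jackknife carries Z-estimators to $p$ near $n^{2/3}$. Higher-order corrections reach $p\le n^\alpha$, $\alpha<1$, in Koltchinskii and Li (2023)[16], and $p\log^2n=o(n)$ in Chang and Kuchibhotla (2026)[8]. Sur and Candès (2019)[24] described the bias in logistic regression with Gaussian covariates and $p\asymp n$. Stratified models such as those in Sartori (2003)[23] allow more parameters than replications, by using independence between strata.

We answer the three questions for the families (1.1), with no independence between coordinates and no smoothness of $f$. This class is narrower than general estimating equations, but within it the answers are sharp and lie far beyond $p=n$.

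| Property, uniformly over log-concave families | Holds if and only if |
|---|---|
| Wald inference is valid after first-order bias correction | $p=o(n^{3/2})$ |
| The first-order bias formula has a negligible remainder | $p=o(n^2)$ |
| The MSE is asymptotic to the Cramér–Rao value | $p=o(n^3)$ |
| The squared bias is negligible against the variance | $p=o(n^3)$ |

When $p/n\to\infty$, the error $\hat\beta-\beta_0$ has diverging length, and a Taylor expansion about $\beta_0$ cannot be justified. We proceed differently. We first construct a measure whose mean is the sample mean $\bar z$ and whose covariance is close to the true one. It is an exponential tilt of $P_{\beta_0}$ times a weak Gaussian factor. We then remove that factor while holding the mean fixed. This path ends at $P_{\hat\beta}$, and the bias is the drift of the tilt along it.

The construction uses the stochastic localization of Eldan (2013)[10]. Steering the mean of a localization appears in Eldan (2016)[11], and averaging independent localizations in Eldan, *et al.* (2020)[12]. We also rely on two recent theorems of convex geometry: the slicing theorem of Klartag and Lehec (2025)[14] and the variance bound for quadratic forms of Letwin (2026)[17].

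Section 2 states the results. Section 3 studies an explicit model in which the bounds are attained. Section 4 discusses the assumptions, and Section 5 proves the upper bounds and the theorems.

## 2. The Bias Formulas

This section states the results, whose proofs come later. Assumption (A1) is that $f$ is log-concave. Assumption (A2) is that $n\ge C_0\log^4(ep)$ for a sufficiently large universal $C_0$. All constants $c,C$, including those implicit in $\asymp$, are universal.

Let $\Sigma(\beta)=\nabla^2\Lambda(\beta)$ be the information in one observation. Errors are measured in the Fisher norm $\|v\|_\Sigma^2=v^\top\Sigma(\beta_0)v$. Write $\mathrm{Bias}=\mathbb E\hat\beta-\beta_0$ and

$$\mathrm{MSE}=\mathbb E\|\hat\beta-\beta_0\|_\Sigma^2=\mathrm V+\|\mathrm{Bias}\|_\Sigma^2,\qquad \mathrm V=\mathrm{Tr}\{\Sigma(\beta_0)\mathrm{Var}(\hat\beta)\}.$$

The Cramér–Rao value of the MSE is $p/n$. In the family (1.1), the first-order bias of [9, 21] takes the form used by Firth (1993)[13],

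$$b(\beta)=-\frac1{2n}\Sigma(\beta)^{-1}\nabla\log\det\Sigma(\beta).\tag{2.1}$$

**Existence.** No exceptional event needs to be set aside.

**Proposition 2.1.** *Assume (A1). For all $p,n\ge1$, equation (1.2) has a unique root almost surely, and $\mathbb E\|\hat\beta\|^r<\infty$ for $0<r<n$. In every dimension, some family has $\mathbb E\|\hat\beta\|^n=\infty$.*

**Bias and MSE.** The main theorem is non-asymptotic.

**Theorem 2.1.** *Assume (A1) and (A2).*

*(i) (Bias) We have $\|b(\beta_0)\|_\Sigma\le\sqrt{2p}/n$ and*

$$\|\mathrm{Bias}-b(\beta_0)\|_\Sigma\le C\{pn^{-2}+p^{1/2}n^{-3/2}\log^2(np)\}.\tag{2.2}$$

*(ii) (MSE) We have*

$$\big|(n\,\mathrm{MSE}/p)^{1/2}-1\big|\le C\{p^{1/2}n^{-3/2}+n^{-1/2}\log^2(np)\}.\tag{2.3}$$

Below, $\sup$ is taken over all families on $\mathbb R^p$ satisfying (A1) and all $\beta_0$.

**Theorem 2.2.** *Assume (A2). Then*

$$\sup\|\mathrm{Bias}\|_\Sigma\asymp\frac{\sqrt p}{n}+\frac p{n^2},\qquad \sup\mathrm{MSE}\asymp\frac pn+\frac{p^2}{n^4}.$$

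*If also $p\ge n\log^4(np)$, then $\sup\|\mathrm{Bias}-b(\beta_0)\|_\Sigma\asymp p/n^2$.*

**Theorem 2.3.** *Let $n\to\infty$, with $p=p_n$ an arbitrary sequence.*

*(i) $\sup\|\mathrm{Bias}-b(\beta_0)\|_\Sigma=o(\sqrt p/n)$ if and only if $p=o(n^2)$.*

*(ii) $\sup|n\,\mathrm{MSE}/p-1|\to0$ if and only if $p=o(n^3)$.*

*(iii) $\sup\|\mathrm{Bias}\|_\Sigma^2/\mathrm V\to0$ if and only if $p=o(n^3)$. This supremum tends to infinity if $p/n^3\to\infty$.*

**Remark 2.1.** In (i), $\sqrt p/n$ is the worst-case order of $b(\beta_0)$. A higher-order term therefore takes over at $p\asymp n^2$, and this term ends efficiency at $p\asymp n^3$. The formula (2.1) gives no warning of this, since $\|b(\beta_0)\|_\Sigma^2\le(2/n)(p/n)$ in every dimension.

**Bias correction.** Let $\hat\beta_{bc}=\hat\beta-b(\hat\beta)$.

**Theorem 2.4.** *Let $n\to\infty$ and $p=p_n$. The convergence*

$$\frac{\sqrt n\,u^\top(\hat\beta_{bc}-\beta_0)}{\{u^\top\Sigma(\hat\beta)^{-1}u\}^{1/2}}\Rightarrow\mathcal N(0,1)\tag{2.4}$$

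*holds for every sequence of families satisfying (A1), true values $\beta_0$ and vectors $u\ne0$ if and only if $p=o(n^{3/2})$.*

## 3. Biases in a Normal–Exponential Model

This section supplies the lower bounds. Throughout it, $\beta_0=0$.

**Independent Coordinates.** The normal location family has $\mathrm{MSE}=p/n$. If $f$ is a product of standard exponential densities, then $\hat\beta_j=1-1/\bar z_j$, so that

$$\|\mathrm{Bias}\|_\Sigma=\sqrt p/(n-1),\qquad \mathbb E\|\hat\beta\|^n=\infty.\tag{3.1}$$

The term $p/n^2$ comes from dependence between coordinates.

**The Model.** Let $k=p-1\ge2$, $m=k/2+1$ and $0<\epsilon\le1$. Take independent $y\sim\mathcal N(0,I_k)$ and standard exponential $\xi,\xi'$. Let $f$ be the density of

$$z=(w,y),\qquad w=\epsilon(\|y\|^2/2+\xi)+\xi'.$$

The pair $(s,y)$ with $s=\|y\|^2/2+\xi$ has density proportional to $e^{-s}\mathbf 1[s\ge\|y\|^2/2]$. Linear maps and convolutions preserve log-concavity, so (A1) holds. This is the normal model of Neyman and Scott (1948)[20], with exponential variables added to its sum of squares.

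Write $\beta=(\alpha,\eta)$ and $\omega=1-\epsilon\alpha$. Then, for $\alpha<1$,

$$\Lambda(\beta)=\frac{\|\eta\|^2}{2\omega}-m\log\omega-\log(1-\alpha),\qquad \Sigma(0)=\mathrm{Diag}(1+m\epsilon^2,I_k).$$

Define the increasing convex function

$$g(\alpha)=\frac{m\epsilon^2\alpha}{1-\epsilon\alpha}+\frac\alpha{1-\alpha}.$$

The equations (1.2) become

$$\hat\eta=\hat\omega\bar y,\qquad g(\hat\alpha)=Z:=\bar w-\epsilon\|\bar y\|^2/2-m\epsilon-1.$$

We have $Z=\epsilon G/n+\bar\xi'-m\epsilon-1$, where $G$ is gamma with shape $nm-k/2$, and $G,\bar\xi',\bar y$ are independent. Put $\lambda=\epsilon k/(2n)$. Then $\mathbb EZ=-\lambda$, and concavity of $g^{-1}$ gives

$$\mathbb E\hat\alpha\le\alpha_*:=g^{-1}(-\lambda)<0.\tag{3.2}$$

A Schur complement gives $\det\Sigma(\beta)=\omega^{-k}g'(\alpha)$ and $(\Sigma(\beta)^{-1})_{11}=1/g'(\alpha)$. Hence the first component of (2.1) is

$$b_1(\beta)=-\frac1{g'(\alpha)}\Big\{\frac\lambda\omega+\frac{g''(\alpha)}{2n\,g'(\alpha)}\Big\}.\tag{3.3}$$

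**Proposition 3.1.** *Let $n\ge C$.*

*(i) If $k\ge4n$ and $\epsilon=4n/k$, then*

$$\|\mathrm{Bias}\|_\Sigma\ge \frac{k}{16n^2},\qquad \mathrm{MSE}\ge \frac kn+\frac{k^2}{256n^4}.$$

*If also $k\ge16n^2$, then $\mathrm V\le C(k/n+k^2/n^5)$.*

*(ii) If $p\ge Cn$, then some $\epsilon$ gives $\|\mathrm{Bias}-b(0)\|_\Sigma\ge cp/n^2$.*

*(iii) If $\epsilon=m^{-1/2}$ and $k/n^{3/2}\to\gamma\in(0,\infty)$, then the statistic (2.4) for the coordinate $\alpha$ converges in law to $\mathcal N(\sqrt2\gamma/16,1)$.*

PROOF. (i) Here $\lambda=2$. For $\alpha<0$ we have $g(\alpha)\ge m\epsilon^2\alpha-1$, so

$$\alpha_*\le-1/(m\epsilon^2)\le-k/(16n^2).$$

By independence and (3.2), $\mathbb E\|\hat\eta\|^2=(k/n)\mathbb E\hat\omega^2\ge k/n$. This proves both lower bounds.

If $\hat\alpha<0$, then $1-\hat\alpha\ge\hat\omega$, and the likelihood equation gives $\epsilon G/n\le(m\epsilon+1)/\hat\omega$. Since $m\epsilon\ge1$, it follows that always $\hat\omega\le\max(1,2nm/G)$. Thus $\mathbb E\hat\omega^4\le C$ and $\mathbb E\|\hat\eta\|^2\le Ck/n$.

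For $k\ge16n^2$ we have $m\epsilon^2\le1$, so $Z$ is log-concave with variance at most $2/n$. Also $d\hat\alpha/dZ\le\hat\omega^2/(m\epsilon^2)\le\hat\omega^2k/(8n^2)$. The Poincaré inequality in (F5) of Section 5 gives $\mathrm{Var}(\hat\alpha)\le Ck^2/n^5$.

(ii) If $p\ge C'n^2$ with $C'$ large, combine (i) with $\|b(0)\|_\Sigma\le\sqrt{2p}/n$, which is shown in Section 5.1 for all $p$.

Otherwise take $\epsilon=m^{-1/2}$, so that $k/(4n^2)\le\lambda^2\le C'$. Now $g(\alpha)\ge2\alpha+\alpha^2/(1-\alpha)$. This gives first $\alpha_*\le-\lambda/2$, and then

$$\alpha_*\le-\frac\lambda2-\frac{\lambda^2}{8+4\lambda}.$$

Since $g'(0)=2$ and $g''(0)\le4$, (3.3) gives $b_1(0)\ge-\lambda/2-1/(2n)$. Therefore $b_1(0)-\mathbb E\hat\alpha\ge c\lambda^2-1/(2n)\ge c'p/n^2$ when $p\ge Cn$.

(iii) Write $Z=Z_0-\lambda$. Then $\sqrt nZ_0\Rightarrow\mathcal N(0,2)$ and $\sqrt n\lambda^2\to\gamma/2$. The first three derivatives of $g$ are uniformly bounded near $0$, with $g'(0)=2$ and $g''(0)\to2$. Hence $\hat\alpha=-\lambda/2+O_P(n^{-1/2})$. Using (3.3), $\lambda\epsilon\le1/n$ and $\lambda=Z_0-g(\hat\alpha)$, we get

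$$\hat\alpha-b_1(\hat\beta)=\frac{\hat\alpha g'(\hat\alpha)-g(\hat\alpha)+Z_0}{g'(\hat\alpha)}+O_P(n^{-1})=\frac{\lambda^2}8+\frac{Z_0}2+o_P(n^{-1/2}).$$

Finally, $(\Sigma(\hat\beta)^{-1})_{11}\to1/2$ in probability. $\square$

## 4. Assumptions

The two assumptions are recorded here with their scope.

(A1) The observations are i.i.d. from (1.1), and $f$ is a log-concave Lebesgue density on $\mathbb R^p$.

(A2) $n\ge C_0\log^4(ep)$.

Families satisfying (A1) include:

- normal laws with known covariance, truncated to any convex set with interior;
- exponential tilts of the uniform law on any convex body;
- gamma laws with known shape at least one;
- Wishart laws on $d\times d$ matrices with known degrees of freedom at least $d+1$.

The class is closed under products, convolutions and surjective linear images of $f$. It therefore contains every centred Gaussian graphical model on $d$ variables, if one observation means the sufficient statistic of a batch of $d+1$ vectors.

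**Remark 4.1.** Some condition like (A1) is needed. In the multinomial family, the MLE of the natural parameter does not exist when $n\le p$. Our results do not cover discrete families or regression with scalar responses. We do not claim that the logarithmic factors in (A2), (2.2) and (2.3) are optimal.

## 5. Proofs

We first collect the tools, then prove existence, and then carry out the two steps described in Section 1.

### 5.1. Notation and facts on log-concave measures

Write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_o$ for the operator norm, $|X|_r=(\mathbb E\|X\|^r)^{1/r}$, and $D$ for the Kullback–Leibler divergence. Our statements are affine invariant. We therefore assume that $\beta_0=0$ and that $\mu=P_0$ has mean $0$ and covariance $I$.

Let $X$ have a log-concave law $\nu$ on $\mathbb R^k$, with upper semicontinuous density $h$, mean $a$ and covariance $A$. We use the following known results.

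(F1) For symmetric $H$, $\mathrm{Var}\{(X-a)^\top H(X-a)\}\le8\|A^{1/2}HA^{1/2}\|^2$ ([17], Theorem 1.2). With another universal constant, this also follows from the Kannan–Lovász–Simonovits theorem [4].

(F2) $c^k\le(\max h)\sqrt{\det A}\le C^k$. The upper bound is the slicing theorem [14].

(F3) Marginals and convolutions of log-concave laws are log-concave. If $h(x)e^{x^\top Bx/2}$ is log-concave with $B\succ0$, then $A\preceq B^{-1}$ [6].

(F4) For polynomials $\phi$ of degree at most two, $|\phi(X)|_4\le C|\phi(X)|_1$ [7].

(F5) If $k=1$, $a=0$ and $A=1$, then $h\le1$ and $\mathbb P(X\le0)\le1-1/e$ [19]. Also $\mathrm{Var}\,\phi(X)\le12\,\mathbb E\phi'(X)^2$ for smooth $\phi$ [5].

Define a vector and a symmetric matrix of third moments by

$$T_\nu[H]=\mathbb E\{(X-a)\,(X-a)^\top H(X-a)\},\qquad T_\nu(u)=\mathbb E\{u^\top(X-a)\,(X-a)(X-a)^\top\}.$$

Since $u^\top T_\nu[H]=\mathrm{Tr}\{HT_\nu(u)\}$, Cauchy–Schwarz and (F1) give

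$$\|T_\nu[H]\|\le\sqrt8\|A\|_o^{3/2}\|H\|,\qquad \|T_\nu(u)\|\le\sqrt8\|A\|_o^{3/2}\|u\|.\tag{5.1}$$

In this notation,

$$b(\beta)=-\frac1{2n}\Sigma(\beta)^{-1}T_{P_\beta}[\Sigma(\beta)^{-1}].$$

In particular, $b(0)=-T_\mu[I]/(2n)$ has norm at most $\sqrt{2p}/n$.

If $x_0$ is a mode, then $h((x+x_0)/2)\ge\{h(x)\max h\}^{1/2}$. Integrating in $x$ and applying Markov's inequality gives

$$\mathbb P\{h(X)<e^{-t}\max h\}\le2^ke^{-t/2}.\tag{5.2}$$

### 5.2. Proof of Proposition 2.1

An integrable log-concave function has exponential tails, so $\mathbb B$ is open. Hence $\nabla\Lambda$ is a diffeomorphism from $\mathbb B$ onto the interior of the support of $\mu$ ([1], Theorem 9.2). This convex set contains $\bar z$ almost surely, so $\hat\beta$ exists and is unique.

Let $\Lambda^*\ge0$ be the Legendre transform of $\Lambda$, so that $\hat\beta=\nabla\Lambda^*(\bar z)$. Put $K_t=\{f\ge e^{-t}\max f\}$.

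Fix $y\in K_t$ and $0<\epsilon<1$. The law $\nu$ of $(1-\epsilon)y+\epsilon z_1$ has mean $(1-\epsilon)y$, and log-concavity gives $d\nu/d\mu\le\epsilon^{-p}e^t$. The Gibbs inequality then yields

$$\Lambda^*((1-\epsilon)y)\le D(\nu\|\mu)\le p\log(1/\epsilon)+t.\tag{5.3}$$

By (5.2), $\mu(K_{8p})>0.96$. By (F5), a half-space $\{u^\top x\le1/4\}$ with $\|u\|=1$ has mass below $0.89$. So $K_{8p}$ contains the centred ball of radius $1/4$. In particular $f((1-s)x)\ge e^{-8ps}f(x)$, and thus

$$\mu((1-s)K)\ge(1-9ps)\mu(K)$$

for Borel sets $K$ and $0<s<1$.

For $\epsilon\le1/4$, set $G_\epsilon=(1-2\epsilon)K_{8p+2\log(1/\epsilon)}$. Then $\mu(G_\epsilon^c)\le19p\epsilon$. If $x\in G_\epsilon$ and $\|v\|\le\epsilon/4$, convexity gives $x+v\in(1-\epsilon)K_{8p+2\log(1/\epsilon)}$. By (5.3),

$$\Lambda^*(x+v)\le Cp\log(1/\epsilon).$$

Let $\epsilon_i$ be the largest $\epsilon\in\{2^{-2},2^{-3},\dots\}$ with $z_i\in G_\epsilon$. Then $\mathbb P(\epsilon_i\le s)\le Cps$. Let $\epsilon_*=\epsilon_j$ be the largest of the $\epsilon_i$. For $\|v\|\le\epsilon_*/(4n)$, convexity of $\Lambda^*$ gives

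$$\hat\beta^\top v\le\Lambda^*(\bar z+v)\le\frac1n\Big\{\Lambda^*(z_j+nv)+\sum_{i\ne j}\Lambda^*(z_i)\Big\}.$$

Consequently,

$$\|\hat\beta\|\le Cp\,\epsilon_*^{-1}\sum_{i=1}^n\log(1/\epsilon_i).$$

The logarithms have moments of all orders, and $\mathbb P(\epsilon_*\le s)\le(Cps)^n$. Hölder's inequality proves that $\mathbb E\|\hat\beta\|^r<\infty$ for $r<n$. Sharpness is (3.1). $\square$

For $n\ge9$, the same bounds give $|\epsilon_*^{-1}|_8\le Cp$ and $|\log(1/\epsilon_i)|_8\le Cp$. Hence

$$|\hat\beta|_4\le Cnp^3.\tag{5.4}$$

### 5.3. Removing a Gaussian factor

The first lemma shows that large variances are expensive in divergence.

**Lemma 5.1.** *Let $\nu,\pi$ be log-concave laws on $\mathbb R^p$, with $\mathrm{Cov}(\pi)\preceq2I$ and $A=\mathrm{Cov}(\nu)\preceq RI$. Then*

$$\|A\|^2\le C\{p+R^{3/2}D(\nu\|\pi)\}.$$

PROOF. Suppose that $k\ge1$ eigenvalues of $A$ are at least $\lambda$, where $\lambda$ exceeds a large constant $C'$. Let $h_\nu,h_\pi$ be the marginal densities on the span of their eigenvectors. By (F2),

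$$\max h_\nu\le(C/\sqrt\lambda)^k,\qquad \max h_\pi\ge c^k.$$

Put $S_t=\{h_\pi\ge e^{-tk}\max h_\pi\}$. The volume of $S_1$ is at most $e^k/\max h_\pi\le C^k$. For $t\ge1$, shrinking $S_t$ by the factor $t$ about a mode maps it into $S_1$. So $S_t$ has volume at most $(Ct)^k$.

Take $t=c\sqrt\lambda$ with $c$ small. Then $S_t$ has mass at most $1/2$ under $h_\nu$. By (5.2), its complement has mass at most $2^ke^{-tk/2}$ under $h_\pi$. The data processing inequality gives

$$D(\nu\|\pi)\ge\tfrac12k(t/2-\log2)-\log2\ge c'k\sqrt\lambda.$$

Thus the number $k(\lambda)$ of eigenvalues that are at least $\lambda$ is at most $CD(\nu\|\pi)/\sqrt\lambda$ for $\lambda\ge C'$. Now use $\|A\|^2=\int_0^R2\lambda k(\lambda)\,d\lambda$. $\square$

The next lemma is deterministic, and its first two parts hold in every dimension.

**Lemma 5.2.** *Let $n\ge2$, $(2n)^{-1}I\preceq B\preceq2n^{-1}I$, and $q(x)=(x-a)^\top B(x-a)/2$. Suppose that $\nu\propto e^{\zeta^\top x-q(x)}\mu(dx)$ has mean $a$ and covariance $A$, with $I/2\preceq A\preceq2I$. Put*

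$$\beta=\nabla\Lambda^*(a),\qquad \rho^2=p/n^2+(\|a\|^2+\|\zeta\|^2)/n.$$

*(i) $\|\beta-\zeta\|\le C(\rho+\rho^2)$.*

*(ii) $\|\beta-\zeta+\frac12A^{-1}T_\nu[B]\|\le C\rho^2$.*

*(iii) If $p\le c_0n^2$ for a small universal $c_0$, then $\|\Sigma(\beta)-A\|\le C\sqrt p/n\le1/4$ and*

$$\big\|\beta-\zeta+\tfrac12\Sigma(\beta)^{-1}T_{P_\beta}[B]\big\|\le Cp/n^2.$$

PROOF. *The path.* For $0\le r\le1$, the measure $e^{-rq}\mu$ is log-concave with the same support as $\mu$. As in Section 5.2, there is a unique $\zeta_r$ for which

$$\nu_r\propto\exp\{\zeta_r^\top x-rq(x)\}\,\mu(dx)$$

has mean $a$. We have $\nu_1=\nu$, $\zeta_1=\zeta$, $\nu_0=P_\beta$ and $\zeta_0=\beta$. By the implicit function theorem and dominated convergence, $\zeta_r$ and the moments of $\nu_r$ are continuous on $[0,1]$ and smooth on $(0,1]$.

Write $\mathbb E_r$ and $A_r$ for expectation and covariance under $\nu_r$, and use dots for derivatives in $r$. Then $\partial_r\log\nu_r=-U_r$, where

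$$U_r=q-\mathbb E_rq-\dot\zeta_r^\top(x-a).$$

Because the mean is fixed,

$$\mathbb E_r\{(X-a)U_r\}=0,\qquad\text{that is,}\qquad\dot\zeta_r=\tfrac12A_r^{-1}T_{\nu_r}[B].\tag{5.5}$$

So $U_r$ is the residual of $q$ after regression on affine functions. By (F1),

$$v_r:=\mathbb E_rU_r^2\le\mathrm{Var}_r(q)\le8\|A_r\|^2/n^2.\tag{5.6}$$

Up to affine functions, $\log(d\nu_r/d\nu_s)$ equals $(s-r)q$ and $\log(d\nu_r/d\mu)$ equals $-rq$. Therefore

$$\partial_rD(\nu_r\|\nu_s)=(r-s)v_r,\qquad\partial_rD(\nu_r\|\mu)=rv_r.\tag{5.7}$$

*The divergence between the endpoints.* We claim that

$$\Delta:=D(\nu_1\|\nu_0)=\int_0^1rv_r\,dr\le C\rho^2.\tag{5.8}$$

Put $J(r)=\int_r^1v_s\,ds$. By (5.7), $D(\nu_r\|\nu_1)\le J(r)$. Also by (5.7),

$$D(\nu_r\|\mu)\le D(\nu\|\mu)+D(\mu\|\nu)\le\zeta^\top a+\int q\,d\mu\le Cn\rho^2.$$

By (F3), $A_r\preceq(2n/r)I$. Apply Lemma 5.1 with $\pi=\nu_1$ and with $\pi=\mu$. Together with (5.6), this gives

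$$v_r\le Cp/n^2+Cn^{-1/2}r^{-3/2}\min\{J(r),\,n\rho^2\}.$$

On $[1/n,1]$, use the first entry of the minimum. Since $\int_{1/n}^1n^{-1/2}r^{-3/2}dr\le2$, Grönwall's inequality gives $J(1/n)\le Cp/n^2$. On $(0,1/n]$, the second entry gives

$$\int_0^{1/n}rv_r\,dr\le Cp/n^2+Cn^{1/2}\rho^2\int_0^{1/n}r^{-1/2}dr\le C\rho^2.$$

This proves (5.8).

*Part (i).* Let $\ell=\log(d\nu_1/d\nu_0)$. It equals $(\zeta-\beta)^\top(x-a)-q$ plus a constant, and $\mathbb E_1\ell=\Delta$. We argue as in Barron (1986)[2]. By $\log t\le t-1$ and Pinsker's inequality, the negative part of $\ell$ has mean at most $\sqrt{\Delta/2}$. Hence $\mathbb E_1|\ell-\Delta|\le2\Delta+\sqrt{2\Delta}$. Using (F4) and $A\succeq I/2$,

$$c\|\zeta-\beta\|\le\mathbb E_1|(\zeta-\beta)^\top(X-a)|\le2\Delta+\sqrt{2\Delta}+\mathrm{Var}_1(q)^{1/2}.$$

Now (5.6) and (5.8) prove (i).

*Parts (ii) and (iii).* If $p>c_0n^2$, then $\rho\le C\rho^2$, and (ii) follows from (i) and (5.1).

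Let $p\le c_0n^2$. We have $\dot A_r=-\mathbb E_r\{(X-a)(X-a)^\top U_r\}$, so (F1) and (5.6) give

$$\|\dot A_r\|\le\sqrt8\|A_r\|_ov_r^{1/2}\le8\|A_r\|_o^2\sqrt p/n.$$

For small $c_0$, a continuity argument shows that $\|A_r-A\|\le72\sqrt p/n\le1/4$ on all of $[0,1]$.

Differentiating the first identity in (5.5) gives $A_r\ddot\zeta_r=-\mathbb E_r\{(X-a)U_r^2\}$. By Cauchy–Schwarz and (F4), $\|\ddot\zeta_r\|\le Cv_r\le Cp/n^2$. Thus $\|\zeta-\beta-\dot\zeta_r\|\le Cp/n^2$ for all $r\in(0,1]$. Take $r=1$ for (ii), and let $r\to0$ for (iii). $\square$

### 5.4. Producing the Gaussian factor

Put $L=13\log(np)$ and $\delta=C_2L^2/\sqrt n$, where $C_2$ is a large universal constant. Under (A2), with $C_0$ large enough, $\delta\le1/2$.

**Lemma 5.3.** *Assume (A1) and (A2). On an extension of the probability space, there are an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le6(np)^{-12}$ and a random measure*

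$$\nu\propto\exp\{\zeta^\top x-(x-a)^\top B(x-a)/2\}\,\mu(dx),$$

*with mean $a$ and covariance $A$, having the following properties.*

*(i) Always $\|A-I\|_o\le\delta$. On $\mathcal G$, $a=\bar z$ and $\|nB-I\|_o\le\delta$.*

*(ii) $\mathbb Ea=\mathbb E\zeta=0$ and $|a|_4+|\zeta|_4\le C\sqrt{p/n}$. For unit $u$, $\mathbb E\{u^\top(\zeta-a)\}^2\le\delta^2/n$.*

*(iii) $\|\mathbb ET_\nu[I]-T_\mu[I]\|\le C\sqrt{p/n}$.*

PROOF. *Localization.* We recall the standard equations; see [10, 15]. Let

$$\nu_t\propto\exp(\theta_t^\top x-x^\top B_tx/2)\,\mu(dx)$$

have mean $a_t$ and covariance $A_t$, starting from $\theta_0=0$ and $B_0=0$. Suppose that, for a continuous local martingale $N$ with quadratic variation matrix $[N]$,

$$dB=d[N],\qquad d\theta=dN+(dB)a.\tag{5.9}$$

Then $\int\phi\,d\nu_t$ is a local martingale for every polynomial $\phi$, and

$$da=A\,dN,\qquad dA=dY-A(dB)A,\qquad dY=T_{\nu_t}(dN).\tag{5.10}$$

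If $dN=\Gamma\,dW$ for a Brownian motion $W$, then $dY=\sum_lH_l\,dW_l$ with symmetric $H_l$. By symmetry of third moments, $u^\top\sum_lH_l^2u=\|T_{\nu_t}(u)\Gamma\|^2$. So (5.1) gives

$$\Big\|\sum_lH_l^2\Big\|_o\le8\|A\|_o^3\|\Gamma\Gamma^\top\|_o.\tag{5.11}$$

We also use the matrix martingale inequality (compare [25]): if $\int\|\sum_lH_l^2\|_o\,dt\le v$ almost surely, then

$$\mathbb P\Big(\sup_t\|Y_t\|_o\ge\sqrt{2vL}\Big)\le2pe^{-L}.\tag{5.12}$$

Indeed, the second derivative of $\mathrm{Tr}\,e^Y$ in direction $H$ is at most $\mathrm{Tr}(e^YH^2)$. By Itô's formula,

$$\mathrm{Tr}(e^{sY_t})\exp\Big\{-\frac{s^2}2\int_0^t\Big\|\sum_lH_l^2\Big\|_o\Big\}$$

is a supermartingale for each real $s$. The maximal inequality with $s=\pm\sqrt{2L/v}$ gives (5.12).

*Step 1: revealing the sample.* Observe $tz_i+\tilde W_{i,t}$, $1\le i\le n$, where the $\tilde W_i$ are independent Brownian motions. The conditional law of $z_i$ at time $t$ solves (5.9), with $B_t=tI$ and with $N$ equal to the innovation Brownian motion $W_i$. Denote its mean, covariance and matrix martingale by $a_{i,t},A_{i,t},Y_{i,t}$. Then $a_{i,\infty}=z_i$, and $A_{i,t}\preceq I/t$ by (F3). Also,

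$$A_{i,t}-I+\int_0^tA_{i,s}^2\,ds=Y_{i,t}.\tag{5.13}$$

Put $t_0=1/(128L)$. Let $\tau$ be the first time in $[0,t_0]$ at which some $\|A_{i,t}\|_o$ reaches $2$, with $\tau=\infty$ if there is none. By (5.11)–(5.13) with $v=64t_0$,

$$\mathbb P(\tau<\infty)\le2npe^{-L}.$$

For $t\le\tau$ we have $\|A_{i,t}\|_o\le\kappa(t)$, where $\kappa(t)=2$ for $t\le t_0$ and $\kappa(t)=1/t$ afterwards. Note that $\int\kappa^2\le CL$ and $\int\kappa^3\le CL^2$.

The martingale $M_t=n^{-1}\sum_ia_{i,t}$ runs from $0$ to $\bar z$. It has $d[M]=Q_t\,dt$, where

$$Q_t=n^{-2}\sum_iA_{i,t}^2\preceq\kappa(t)^2I/n\qquad(t\le\tau).\tag{5.14}$$

Apply (5.12) to $n^{-1}\sum_iY_{i,t\wedge\tau}$, with $v=CL^2/n$, and average (5.13) over $i$. Outside an event of probability $2pe^{-L}$, on $\{\tau=\infty\}$ we obtain

$$\|n[M]_\infty-I\|_o\le CL^{3/2}/\sqrt n.\tag{5.15}$$

*Step 2: following the sample mean.* Solve (5.9) once more, now with $dN=A_t^{-1}dM$. By (5.10), $a_t=M_t$ and $A_t-I=Y_t-[M]_t$. Stop at

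$$\sigma=\tau\wedge\inf\{t:\|A_t-I\|_o\ge\delta_1\},\qquad\delta_1=C_1L/\sqrt n.$$

The constant $C_1$ is fixed below, and $C_2$ is then taken large enough that $\delta_1\le\delta$.

The coefficients are locally Lipschitz on $\mathbb B\times\{B\succeq0\}$ and on $\mathbb R^p\times\{B\succ0\}$. Moreover, $B_t$ is increasing and is positive definite for $t>0$. Before $\sigma$,

$$dB/dt=A^{-1}QA^{-1}\preceq4\kappa^2I/n,$$

so $B_t=[N]_t\preceq CLI/n$. Since $M$ has bounded paths, the solution does not explode. It has a limit at $\sigma$, even when $\sigma=\infty$.

By (5.11) and (5.12), with $v=CL/n$, we have $\sup_{t\le\sigma}\|Y_t\|_o\le CL/\sqrt n$ outside an event of probability $2pe^{-L}$. Also $\|[M]_\sigma\|_o\le CL/n$. For $C_1$ large, it follows that $\sigma=\tau$ outside that event.

Let $\mathcal G$ be the complement of the three exceptional events. Then $\mathbb P(\mathcal G^c)\le6npe^{-L}$, and $\sigma=\infty$ on $\mathcal G$. Define

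$$\nu=\nu_\sigma,\qquad a=a_\sigma,\qquad A=A_\sigma,\qquad B=B_\sigma,\qquad \zeta=\theta_\sigma-B_\sigma a_\sigma.$$

*Step 3: verification.* On $\mathcal G$ we have $a=\bar z$ and, by (5.14),

$$\|B-[M]_\infty\|_o\le\int_0^\infty\|A_t^{-1}Q_tA_t^{-1}-Q_t\|_o\,dt\le C\delta_1L/n.$$

With (5.15), this proves (i).

By (5.9), $d(\theta_t-B_ta_t)=(A_t^{-1}-B_t)\,dM_t$. Hence

$$\zeta-a=\int_0^\sigma(A_t^{-1}-I-B_t)\,dM_t.$$

The integrand has operator norm at most $CL/\sqrt n$. By (5.14), the quadratic variation in any unit direction is at most $CL^3/n^2\le\delta^2/n$. Optional stopping and (F4) give

$$\mathbb Ea=0,\qquad \mathbb Eaa^\top\preceq I/n,\qquad |a|_4\le|\bar z|_4\le C\sqrt{p/n}.$$

The Burkholder–Davis–Gundy inequality completes the proof of (ii).

For a polynomial $\phi$ of degree at most four, (F4) bounds $\int\phi\,d\nu_{t\wedge\sigma}$ by a constant, depending on $\phi$ and $p$, times $1+\sup_t\|M_t\|^4$. This bound is integrable, so

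$$\mathbb E\int\phi\,d\nu=\int\phi\,d\mu.\tag{5.16}$$

Now $\int x\|x\|^2d\nu=T_\nu[I]+2Aa+a\int\|x\|^2d\nu$. Taking expectations and using $\mathbb Ea=0$,

$$T_\mu[I]-\mathbb ET_\nu[I]=2\,\mathbb E\{(A-I)a\}+\mathbb E\Big\{a\int(\|x\|^2-p)\,d\nu\Big\}.$$

The first term has norm at most $2\delta\sqrt{p/n}$. By Jensen's inequality, (5.16) and (F1), the inner integral has second moment at most $8p$. Since $\mathbb Eaa^\top\preceq I/n$, the second term has norm at most $\sqrt{8p/n}$. This proves (iii). $\square$

### 5.5. Proof of Theorems 2.1–2.4

PROOF (of Theorem 2.1). The bound on $b(0)$ was shown in Section 5.1. Take $\nu$ from Lemma 5.3, and define $R$ by

$$\hat\beta=\zeta-\frac1{2n}T_\nu[I]+R.\tag{5.17}$$

On $\mathcal G$, Lemma 5.2 applies with $\beta=\hat\beta$. By (5.1) and Lemma 5.3(i),

$$\|A^{-1}T_\nu[B]-n^{-1}T_\nu[I]\|\le C\delta\sqrt p/n.$$

Lemma 5.2(ii) then gives $\|R\|\le C(\rho^2+\delta\sqrt p/n)$ on $\mathcal G$. Lemma 5.3(ii) gives $|\rho^2|_2\le Cp/n^2$.

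On the complement, (5.4) gives

$$\big|R\,\mathbf 1[\mathcal G^c]\big|_2\le|R|_4\,\mathbb P(\mathcal G^c)^{1/4}\le Cnp^3(np)^{-3}=Cn^{-2}.$$

Altogether,

$$|R|_2\le C(p/n^2+\delta\sqrt p/n).\tag{5.18}$$

Take expectations in (5.17). Since $\mathbb E\zeta=0$, Lemma 5.3(iii) and (5.18) prove (2.2).

Next, $|\zeta-a|_2\le\delta\sqrt{p/n}$ and $\|T_\nu[I]\|\le C\sqrt p$. Also $|a-\bar z|_2\le C\sqrt{p/n}\,\mathbb P(\mathcal G^c)^{1/4}$. Hence

$$|\hat\beta-\bar z|_2\le C\big(p/n^2+\delta\sqrt{p/n}\big).$$

Since $|\bar z|_2=\sqrt{p/n}$, this proves (2.3). $\square$

PROOF (of Theorem 2.2). The upper bounds follow from Theorem 2.1 and $\delta\le1/2$. The lower bounds follow from the normal location family, (3.1), and Proposition 3.1(i)–(ii). When $p\le4n$, the first two families suffice, because then $p/n^2\le2\sqrt p/n$ and $p^2/n^4\le4p/n$. $\square$

PROOF (of Theorem 2.3). If $p=o(n^3)$, then (A2) holds eventually, and Theorem 2.1 gives the three sufficiency statements.

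If $p\ge cn^2$ along a subsequence, Proposition 3.1(ii) gives a remainder of at least $c'\sqrt p/n$ there. This proves necessity in (i).

If $p\ge cn^3$ along a subsequence, Proposition 3.1(i) gives families with

$$\frac{n\,\mathrm{MSE}}p\ge1-\frac1p+\frac{c'p}{n^3},\qquad\frac{\|\mathrm{Bias}\|_\Sigma^2}{\mathrm V}\ge c'\min\Big(\frac p{n^3},\,n\Big).$$

These prove the remaining claims. $\square$

PROOF (of Theorem 2.4). Let $p=o(n^{3/2})$ and $\|u\|=1$, and write $\hat\Sigma=\Sigma(\hat\beta)$. On $\mathcal G$, Lemmas 5.2(iii) and 5.3(i) give

$$\|\hat\Sigma-I\|_o\le\delta+C\sqrt p/n\to0,\qquad\|\hat\Sigma^{-1}-nB\|\le C\delta\sqrt p.$$

We have the identity

$$\hat\beta_{bc}-\zeta=\Big\{\hat\beta-\zeta+\tfrac12\hat\Sigma^{-1}T_{P_{\hat\beta}}[B]\Big\}+\frac1{2n}\hat\Sigma^{-1}T_{P_{\hat\beta}}[\hat\Sigma^{-1}-nB].$$

By Lemma 5.2(iii) and (5.1), its norm on $\mathcal G$ is at most $C(p/n^2+\delta\sqrt p/n)=o(n^{-1/2})$.

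By Lemma 5.3, $\sqrt n\,u^\top(\zeta-\bar z)\to0$ in probability. By (F4) and Lyapunov's theorem, $\sqrt n\,u^\top\bar z\Rightarrow\mathcal N(0,1)$. This proves (2.4).

Conversely, suppose that $\limsup p/n^{3/2}>0$. Along a subsequence, choose $k\le p-1$ with $k/n^{3/2}\to\gamma\in(0,\infty)$. Take the model of Proposition 3.1(iii) in dimension $k+1$, and append $p-k-1$ independent normal coordinates. These do not affect the statistic for $\alpha$, whose limit has nonzero mean. $\square$
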